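# A Central Limit Theorem for the SNR at the Wiener Filter Output in Cellular Networks, with the Sharp Noise Threshold on a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\beta=\mathbf y^*(\mathbf{YY}^*+\rho\mathbf I)^{-1}\mathbf y$ be the SNR of the Wiener receiver. We take $\mathbf y$ and $\mathbf Y$ with independent complex Gaussian entries, and group the antennas into cells on which the variance profile is constant. The known Central Limit Theorem (CLT) for $\beta$ needs a fixed noise level and a bounded profile. Its relative variance turns out to be an effective resistance, and we ask how far this resistance describes $\beta$ when the noise vanishes and the number of cells grows. We prove a Gaussian approximation bound valid at every size and noise level. Consider then a homogeneous ring with finite-range gains, $b$ antennas and $b$ interferers per cell, $N$ antennas in all, and $\rho\le1$. We show that $\beta$ is asymptotically Gaussian if and only if $b\rho^{1/4}\to\infty$ and $N\sqrt\rho\to\infty$. Finally, let $b$ be fixed, the ring long, and each user heard equally by two adjacent cells. As $\rho\to0$, the deterministic approximation grows like $\rho^{-1/2}$, whereas $\beta$ stays bounded in probability if $b$ is even and grows like a random power of $1/\rho$ if $b$ is odd.

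## 1. Introduction

An array of $N$ antennas observes $\mathbf r=\boldsymbol\Sigma\mathbf d+\mathbf n$. The vector $\mathbf d$ holds the unit-power symbols of users $0,\dots,K$, and $\mathbf n$ is white noise of variance $\rho>0$. With $\boldsymbol\Sigma=[\mathbf y\ \mathbf Y]$, the Wiener estimate of the symbol of user $0$ has SNR
$$\beta=\mathbf y^*\mathbf Q\mathbf y,\qquad \mathbf Q=(\mathbf{YY}^*+\rho\mathbf I_N)^{-1}.$$
Our antennas are divided among a set $\mathcal X$ of $B$ cells, cell $x$ having $b_x$ of them. The entries of $\boldsymbol\Sigma$ are independent, and
$$\Sigma_{nk}\sim\mathcal{CN}(0,s_{xk})\quad\text{when antenna }n\text{ is in cell }x. \tag{1}$$
The gains $s_{xk}\ge0$ are arbitrary, except that $\mathcal X_0=\{x:s_{x0}>0\}$ is not empty. Two instances will be treated in detail.

- **Macrodiversity reception.** A few base stations pool their signals. The gains may differ by any number of orders of magnitude.
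- **Rings of cells**, as in Wyner's model [6] and its soft handoff variant [7]. Each user is heard by nearby cells only, and $B$ may be arbitrarily large compared with the $b_x$.

Kammoun, Kharouf, Hachem and Najim [1, 2] proved that $\sqrt K(\beta-\bar\beta)/\Theta_K$ is asymptotically standard Gaussian, for explicit $\bar\beta$ and $\Theta_K$, when $\rho$ is fixed and the numbers $Ks_{xk}$ are bounded. A long ring violates the second condition, and high SNR violates the first. The formula for $\Theta_K$ still makes sense in both cases. It contains an inverse $(\mathbf I-\mathbf A)^{-1}$, which is the Green function of an electrical network on the cells and so depends on their geometry.

We ask whether this geometric prediction is correct, down to which noise level, and what happens below that level. Theorem 1 gives an error bound for Model (1). Theorem 2 deduces the exact range of the CLT on homogeneous finite-range rings. Theorem 3 describes a two-cell-range ring beyond that range.

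**About the literature.** The CLT for $\beta$ goes back to [3] and [4]. The results of [1, 2] include these and allow non-Gaussian entries, which we do not. The approximation $\bar\beta$ is studied in [5]. The exact law of $\beta$ for one cell is in [8], and approximations for distributed antennas are in [9]. Linear spectral statistics for sparse profiles are treated in [10].

For Hermitian band matrices, local laws in the bulk are known up to a small power of the dimension [11, 12]; see [13, 14] for recent work on the spectra of Gaussian band matrices. Our problem lies at the hard edge of $\mathbf{YY}^*$, and our threshold involves no power or logarithmic loss. The parity effect in Theorem 3 is a counterpart of the one predicted by physicists for chiral wires [15]. The single-channel chain is analysed rigorously in [16].

Our proof writes $\beta$ in terms of the equilibrium of a random assignment market, built from logit choice [17] and the assignment game [18]. The law of this equilibrium is a mixture of log-concave laws indexed by trees, a structure reminiscent of [19].

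Section 2 introduces the network and Section 3 states the CLT. Proofs are in Section 4. Section 5 goes beyond the threshold.

## 2. SNR Deterministic Approximation

Add a ground vertex $o$ and put $\bar{\mathcal X}=\mathcal X\cup\{o\}$ and $s_{ok}=1$. Vectors indexed by $\mathcal X$ are extended by $0$ at $o$. Sums over $k$ run over the interferers $1,\dots,K$. Define
$$f_k(t)=\log\sum_{y\in\bar{\mathcal X}}s_{yk}e^{t_y},\qquad p_{ky}(t)=s_{yk}e^{t_y-f_k(t)},\qquad F(t)=\rho\sum_{x\in\mathcal X}e^{t_x}+\sum_kf_k(t).$$
The function $F(t)-\sum_xb_xt_x$ is strictly convex and coercive. Let $\bar t$ be its minimizer, and $\bar p_{ky}=p_{ky}(\bar t)$.

The equation $\nabla F(\bar t)=(b_x)$ is the fixed point system of [1, Proposition 1] at $-\rho$. Its solution is the diagonal matrix $\mathbf T$ with entry $e^{\bar t_x}/b_x$ on the antennas of cell $x$. The usual approximation of $\beta$ is therefore
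$$\bar\beta=\sum_xs_{x0}e^{\bar t_x}.$$

The Hessian $H=\nabla^2F(\bar t)$ is a grounded Laplacian:
$$\|\psi\|_H^2:=\psi^{\mathrm T}H\psi=\sum_{\{x,y\}\subset\bar{\mathcal X}}c_{xy}(\psi_x-\psi_y)^2 .$$
Here $c_{xy}=\sum_k\bar p_{kx}\bar p_{ky}$ between cells, and $c_{xo}=\rho e^{\bar t_x}+\sum_k\bar p_{kx}\bar p_{ko}$.

An *edge* is a pair $e=\{x,y\}$ with $c_e>0$. Its potential is $\phi^e=H^{-1}(\mathbf 1_x-\mathbf 1_y)$, with $\mathbf 1_o=0$, and its effective resistance is $R_e=\|\phi^e\|_H^2$. Put $R^*=\max_xR_{xo}$. To user $0$ we attach
$$q_x=s_{x0}e^{\bar t_x}/\bar\beta,\qquad\phi=H^{-1}q,\qquad R=\|\phi\|_H^2=q\cdot\phi .$$

We use three standard facts [20].

- The entries of $H^{-1}$ are nonnegative.
- For every $\psi$, $|\psi_x|\le\sqrt{R^*}\,\|\psi\|_H$.
- (Kirchhoff) $c_eR_e$ is the probability that $e$ lies in a spanning tree drawn with weight proportional to the product of its conductances.

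Let $\mathbf D_k$ be diagonal with entry $Ks_{xk}$ on cell $x$. For Gaussian entries, the variance of [1] is
$$\Theta_K^2=\tfrac1K\operatorname{tr}\mathbf D_0^2\mathbf T^2+\tfrac1K\mathbf g^{\mathrm T}(\mathbf I-\mathbf A)^{-1}\boldsymbol\Delta^{-1}\mathbf g .$$
Here $\mathbf g_k=\frac1K\operatorname{tr}\mathbf D_0\mathbf D_k\mathbf T^2$, the matrix $\boldsymbol\Delta$ is diagonal with $\Delta_k=(1+\frac1K\operatorname{tr}\mathbf D_k\mathbf T)^2$, and $\mathbf A_{kl}=K^{-2}\Delta_k^{-1}\operatorname{tr}\mathbf D_k\mathbf D_l\mathbf T^2$.

**Proposition 1.** $\Theta_K^2/K=\bar\beta^2R$.

*Proof.* Put $\mathbf b=\operatorname{diag}(b_x)$, $\mathbf P=(\bar p_{kx})_{k,x}$ and $\mathbf a=\bar\beta q$. Then $H=\mathbf b-\mathbf P^{\mathrm T}\mathbf P$, and
$$\mathbf a^{\mathrm T}\mathbf b^{-1}\mathbf a=K^{-2}\operatorname{tr}\mathbf D_0^2\mathbf T^2,\qquad\mathbf{Pb}^{-1}\mathbf a=K^{-1}\boldsymbol\Delta^{-1/2}\mathbf g,\qquad\mathbf{Pb}^{-1}\mathbf P^{\mathrm T}=\boldsymbol\Delta^{1/2}\mathbf A\boldsymbol\Delta^{-1/2}.$$
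Apply Woodbury's formula to $\mathbf a^{\mathrm T}H^{-1}\mathbf a$. ∎

## 3. SNR Fluctuations: the CLT

Let $\mathcal N$ be the standard normal distribution function. By Proposition 1, the error in the Gaussian approximation of [1] is
$$\mathrm{Kol}=\sup_u\left|\mathbb P\left(\frac{\beta-\bar\beta}{\bar\beta\sqrt R}\le u\right)-\mathcal N(u)\right| .$$

For an interferer $k$ and a cell $x$, write $k\sim x$ if $s_{xk}>0$. Write $x\sim y$ if two cells hear a common interferer. With empty maxima equal to $0$, define
$$\mu_x=c_{xo}R_{xo}+\max_{k\sim x}\bar p_{ko}+\mathbf 1_{\mathcal X_0}(x),\qquad\Lambda(\psi)=\sum_{x\in\mathcal X}\Big(\max_{y\sim x}|\psi_x-\psi_y|+\mu_x|\psi_x|\Big),$$
$$\varepsilon=\sqrt{R^*}+\max_\psi\frac{\Lambda(\psi)}{\|\psi\|_H}.$$
The last maximum is over $\phi$ and the edge potentials $\phi^e$. Thus $\varepsilon$ compares the total variation of these potentials with their energy.

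**Theorem 1.** *There is an absolute constant $C$ such that, in Model (1), for all sizes, all gains and all $\rho>0$,*
$$\mathrm{Kol}\le C\varepsilon .$$

Since $\mu_x\le3$, we always have $\varepsilon\le6B\sqrt{R^*}$. This gives the following.

**Corollary 1.** *In Model (1), $\mathrm{Kol}\le CB\sqrt{R^*}$. For a bounded number of cells, the CLT holds uniformly over the gains of user $0$ if and only if $R^*\to0$.*

For the necessity, let user $0$ be heard only by a cell with $R_{xo}=R^*$, so that $R=R^*$. Positivity of $\beta$ gives $\mathrm{Kol}\ge\mathcal N(-1/\sqrt R)$.

On a ring the factor $B$ disappears. Fix an integer $r\ge1$ and a real $\kappa\ge2$, and consider the following case of Model (1).

**(W)** $\mathcal X=\mathbb Z/B\mathbb Z$ with $B\ge2r+1$, and $0<\rho\le1$. Every cell has $b$ antennas and $J$ interferers, with $1/\kappa\le J/b\le\kappa$. The $j$-th interferer of cell $x$ has gain $g^j_i/b$ at cell $x+i$. Each vector $g^j$ is supported by $\{-r,\dots,r\}$ and satisfies $g^j_0,g^j_1\ge1/\kappa$ and $\sum_ig^j_i\le\kappa$. User $0$ is an additional user of cell $0$, with a gain vector of the same kind.

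**Theorem 2.** *Assume (W) and put $m=|1-J/b|+\sqrt\rho$. With constants depending only on $r$ and $\kappa$:*

1) *$\displaystyle R\asymp\frac1{b\sqrt m}+\frac1{Nm}$.*

2) *$\mathrm{Kol}\le C\sqrt R$.*

3) *For all $u\in\mathbb R$ and $h>0$, $\ \mathbb P(u\le\log\beta\le u+h)\le Ch/\sqrt{\min(R,1)}$.*

**Corollary 2.** *Along any sequence of models satisfying (W) with fixed $r,\kappa$, the following are equivalent:*

*(i) $\mathrm{Kol}\to0$;*

*(ii) $(\beta-a)/d$ is asymptotically standard Gaussian for some deterministic sequences $a$ and $d>0$;*

*(iii) $\beta/a\to1$ in probability for some deterministic sequence $a$;*

*(iv) $b\sqrt m\to\infty$ and $Nm\to\infty$.*

*Proof.* Parts 1) and 2) give (iv)⇒(i), and (i)⇒(ii) is clear. Under (ii), positivity of $\beta$ forces $a/d\to\infty$, whence (iii). Parts 3) and 1) give (iii)⇒(iv). ∎

**Remark 1.** At full load $J=b$, condition (iv) reads $b\rho^{1/4}\to\infty$ and $N\sqrt\rho\to\infty$. The first condition is the spatial one: the resistance is that of $\rho^{-1/4}$ cells in series, each of conductance of order $b$. Adding cells cannot compensate for its failure.

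**Remark 2.** Since $R^*\ge1/\min_xb_x$, Theorem 1 is informative only when every cell has many antennas. It therefore does not contain the CLT of [1], in which all the rows of the profile may differ.

## 4. Proofs

### 4.1 A random market

There are two kinds of *agents*. An agent $a$ has a value $\xi_{ay}$ for each option $y\in\bar{\mathcal X}$.

- Interferer $k$ has values $\xi_{ky}=\log s_{yk}+\gamma_{yk}$. The $\gamma_{yk}$ are i.i.d., with $\mathbb P(\gamma\le u)=\exp(-e^{-u})$.
- Each cell $x$ carries an independent unit Poisson process on $(0,\infty)$. Each of its points $\Gamma$ is a *token*, with value $\log(\rho/\Gamma)$ for $x$, value $0$ for $o$, and value $-\infty$ elsewhere.

For $t\in\mathbb R^{\mathcal X}$, let $S_a(t)$ be the set of options maximizing $t_y+\xi_{ay}$. Say that $t$ *clears* $c\in(0,\infty)^{\mathcal X}$ if there are probability vectors $\alpha_a$ on $S_a(t)$ with $\sum_a\alpha_a(x)=c_x$ for every cell $x$.

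Equivalently, $t$ minimizes the convex function $\sum_a\max_y(t_y+\xi_{ay})-c\cdot t$. This sum is locally finite and the function is coercive, so a clearing vector exists.

Given $t$ and $t'$, put $Z=\{x:t_x>t'_x\}$. If $S_a(t')$ meets $Z$, then $S_a(t)\subset Z$. Hence, if $t$ clears $c$ and $t'$ clears $c'$,
$$c(Z)\ \ge\ \#\{a:S_a(t)\subset Z\}\ \ge\ \#\{a:S_a(t')\cap Z\ne\emptyset\}\ \ge\ c'(Z), \tag{2}$$
where $c(Z)=\sum_{x\in Z}c_x$. The middle inequality holds for arbitrary $t$ and $t'$.

Let $\eta=1/(2B)$. Let $\hat t$ clear $(b_x-\eta)_x$, and let $\check t$ clear $(b_x-\mathbf 1_{\mathcal X_0}(x)+\eta)_x$. For these two supplies, $c(Z)$ is never an integer when $Z\ne\emptyset$. By (2), both clearing vectors are unique.

Now apply (2) with $t=\check t$ and $t'=\hat t$. An integer lies between $b(Z)-\eta|Z|$ and $b(Z)-|Z\cap\mathcal X_0|+\eta|Z|$, the latter being the larger. This forces $Z\cap\mathcal X_0=\emptyset$, that is,
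$$\check t_x\le\hat t_x\qquad(x\in\mathcal X_0). \tag{3}$$

The *pattern* of $t$ is the bipartite graph joining each agent $a$ to the elements of $S_a(t)$. A cycle in it imposes a nontrivial linear relation on the $\xi$'s. Almost surely, then, no pattern has a cycle.

The patterns of $\hat t$ and $\check t$ are also connected, since the cells $Z$ of a component avoiding $o$ would have integer $c(Z)$. Root these trees at $o$. Let $a(x)$ be the parent of cell $x$, and $y(a)$ the parent of agent $a$.

**Lemma 1.** *Conditionally on their respective patterns, $\hat t$ and $\check t$ have densities proportional to*
$$e^{\sum_xb_xt_x-F(t)}\prod_{x:\ a(x)\text{ is a user }k}p_{k,y(k)}(t) \tag{4}$$
*and*
$$e^{\sum_x(b_x-\mathbf 1_{\mathcal X_0}(x))t_x-F(t)}\prod_{x:\ a(x)\text{ is a user }k}p_{kx}(t)\prod_{x:\ a(x)\text{ is a token}}e^{t_x}. \tag{5}$$
*In (4), each user occurs at most once in the product.*

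*Proof.* Let $Z_x$ consist of $x$ and the cells descending from it. Summing the clearing equations over $Z_x$ gives $\alpha_{a(x)}(x)\equiv c(Z_x)$ modulo $1$.

For $\hat t$, this means $\alpha_{a(x)}(x)=1-\eta|Z_x|$. Two children of one agent would receive total mass at least $3/2$, so each agent has at most one child. The clearing equation at $x$ then says that $b_x-1$ agents have $S_a=\{x\}$. Conversely, these weights clear the supply for any tree such that
$$|S_a|\le2\ \text{ for all }a,\qquad\#\{a:S_a=\{x\}\}=b_x-1\ \text{ for all }x. \tag{6}$$

For $\check t$, we get $\alpha_{a(x)}(x)=\eta|Z_x|$. The clearing equations become $\#\{a:y(a)=x\}=b_x-\mathbf 1_{\mathcal X_0}(x)$.

In both cases, clearing is a property of the tree alone. It remains to compute the probability that some vector in $dt$ has a given tree as its pattern.

The $B$ ties of the tree read $t_x-t_{y(a)}=\xi_{a,y(a)}-\xi_{ax}$ with $a=a(x)$. They determine $t$ through a unimodular linear map. For user $k$, integrate over the common maximal value $w$, writing $v_y=s_{yk}e^{t_y}$. This gives the factor
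$$\int\prod_{y\in S_k}(v_ye^{-w})\exp\Big(-e^{-w}\sum_yv_y\Big)dw=(|S_k|-1)!\prod_{y\in S_k}p_{ky}(t).$$

Let $n_x$ be the number of tokens with $S_a=\{x\}$, and $i_x\in\{0,1\}$ the number with $S_a=\{x,o\}$. Put $\lambda_x=\rho e^{t_x}$. The joint density of the pattern and of $t$ is then
$$\prod_k\Big[(|S_k|-1)!\prod_{y\in S_k}p_{ky}(t)\Big]\prod_x\frac{e^{-\lambda_x}\lambda_x^{n_x+i_x}}{n_x!}. \tag{7}$$
Counting the powers of $e^{t_x}$ and $e^{-f_k}$ gives (4) and (5). ∎

### 4.2 The law of the SNR

Given $\mathbf Y$, draw $\mathbf v\sim\mathcal{CN}(0,\mathbf Q)$. Let $U_x$ be the squared norm of its block in cell $x$.

**Lemma 2.** *The vector $(\log U_x)_x$ has the law of $\hat t$. Moreover, $\beta$ has the law of $\sum_xs_{x0}e^{\hat t_x}$.*

*Proof.* Let $\mathbf C_k=\mathbf D_k/K$ be the covariance of column $\mathbf y_k$. The matrices $\mathbf C_0^{1/2}\mathbf Q\mathbf C_0^{1/2}$ and $\mathbf Q^{1/2}\mathbf C_0\mathbf Q^{1/2}$ have the same eigenvalues. So $\beta$ has the law of $\mathbf v^*\mathbf C_0\mathbf v=\sum_xs_{x0}U_x$, and only the first claim needs proof.

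The density of $\mathbf v$ is
$$\pi^{-N}e^{-\rho\|\mathbf v\|^2}\,\mathbb E\Big[\det(\rho\mathbf I+\mathbf{YY}^*)\prod_ke^{-|\mathbf y_k^*\mathbf v|^2}\Big].$$
It is invariant under unitary maps within each cell. We may thus evaluate it at $\mathbf v=\sum_xe^{t_x/2}\mathbf e_{x1}$, where $(\mathbf e_{xi})_{i\le b_x}$ is the canonical basis of cell $x$.

The weight $e^{-|\mathbf y_k^*\mathbf v|^2}$ has mean $p_{ko}(t)$. It tilts $\mathbf y_k$ into a Gaussian vector of covariance $\mathbf C_k-p_{ko}\mathbf C_k\mathbf{vv}^*\mathbf C_k$. Let $\boldsymbol\zeta_k$ be this vector with its block in each cell $x$ multiplied by $e^{t_x/2}$. In polar coordinates, the density of $t=(\log U_x)$ is
$$\prod_x\frac{e^{-\lambda_x}}{(b_x-1)!}\ \prod_kp_{ko}\ \ \mathbb E\det\Big(\sum_{x,i}\lambda_x\mathbf e_{xi}\mathbf e_{xi}^{\mathrm T}+\sum_k\boldsymbol\zeta_k\boldsymbol\zeta_k^*\Big).$$
With $\mathbf e_{o1}=0$, one has
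$$p_{ko}\,\mathbb E\boldsymbol\zeta_k\boldsymbol\zeta_k^*=\sum_{\{x,y\}\subset\bar{\mathcal X}}p_{kx}p_{ky}(\mathbf e_{x1}-\mathbf e_{y1})(\mathbf e_{x1}-\mathbf e_{y1})^{\mathrm T}+\sum_x\sum_{i\ge2}p_{kx}\mathbf e_{xi}\mathbf e_{xi}^{\mathrm T}.$$

Expand the determinant by the Cauchy–Binet formula. Each term is a Hermitian form in each of the independent vectors $\boldsymbol\zeta_k$ it contains. Its expectation can therefore be expanded along these rank-one decompositions.

In the resulting sum, each user does one of three things:

- it is unused, with weight $p_{ko}$;
- it supplies a pair $\{x,y\}$, with weight $p_{kx}p_{ky}$;
- it supplies a slot $(x,i)$ with $i\ge2$, with weight $p_{kx}$.

The noise supplies slots or pairs $\{x,o\}$, each with weight $\lambda_x$. The squared determinant of the chosen vectors is $1$ if each slot is filled once and the pairs form a spanning tree of $\bar{\mathcal X}$. Otherwise it is $0$.

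If the noise fills $n_x$ slots of cell $x$, forgetting the slot labels produces the factor $(b_x-1)!/n_x!$. We obtain exactly the sum of (7) over the trees (6). ∎

### 4.3 A family of log-concave laws

Write $t=\bar t+z$, and set
$$\Phi(z)=F(\bar t+z)-\sum_xb_xz_x,\qquad X(z)=\frac{\sum_xq_xe^{z_x}-1}{\sqrt R}.$$
Choose any set $\mathcal J$ of cells. For each $x\in\mathcal J$, choose a user $k_x\sim x$ and a cell $y_x$ with $k_x\sim y_x$. Let $\mathcal X'$ be $\emptyset$ or $\mathcal X_0$, and put
$$\Psi(z)=\sum_{x\in\mathcal J}\big(f_{k_x}(\bar t+z)-z_{y_x}\big)+\sum_{x\in\mathcal X'}z_x .$$

**Lemma 3.** *There is an absolute $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, every probability measure $\nu\propto e^{-\Phi-\Psi}dz$ of this form satisfies*
$$\mathbb E_\nu e^{|z_x|}\le2\quad\text{for all }x,\qquad\sup_u|\nu(X\le u)-\mathcal N(u)|\le C\varepsilon .$$

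*Proof.* Taking $\varepsilon_0<1$ forces $b_x\ge2$. Since $f_{k_x}-z_{y_x}$ is bounded below, $\nu_\theta\propto e^{-\theta\Phi-\Psi}dz$ is then a log-concave probability measure for every $\theta\ge1$. For an edge $e=\{x,y\}$ put $z_e=z_x-z_y$, and let
$$M(\theta)=\max_e\ \theta\,\mathbb E_{\nu_\theta}z_e^2/R_e .$$
This function is continuous. By Laplace's method it tends to $1$ as $\theta\to\infty$.

*Step 1: linearizing the gradient.* Suppose that $M(\theta)\le4$. Borell's lemma [21] states that a linear form $\ell$ satisfies $\|\ell\|_p\le Cp\|\ell\|_2$ for $p\ge2$ under any log-concave law. Hence $\|z_e\|_p\le Cp\sqrt{R_e/\theta}$. All pairs $\{x,o\}$ are edges, so $\mathbb Ee^{24|z_x|}\le2$ when $\varepsilon_0$ is small.

By Jensen's inequality, for $0\le u\le1$,
$$p_{ky}(\bar t+uz)\le\bar p_{ky}\,\omega_{ky},\qquad\omega_{ky}=\exp\Big(|z_y|+\sum_{y'}\bar p_{ky'}|z_{y'}|\Big),\qquad\|\omega_{ky}\|_{12}\le C.$$

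We claim that, for every $\psi$,
$$\partial_\psi(\theta\Phi+\Psi)=\theta\,\psi^{\mathrm T}Hz+\mathcal E_\psi,\qquad\|\mathcal E_\psi\|_2\le C\Lambda(\psi). \tag{8}$$
Let $\Lambda_x$ be the $x$-th summand of $\Lambda(\psi)$, and put $m_{ky}=\sum_{y'}\bar p_{ky'}|\psi_y-\psi_{y'}|$. If $k\sim x$, then
$$m_{ky}\le3\Lambda_x\ \text{ for each cell }y\text{ with }k\sim y,\qquad m_{ko}\le|\psi_x|+\max_{y\sim x}|\psi_x-\psi_y|. \tag{9}$$
Since $\partial_\psi(f_k-z_y)=\sum_{y'}p_{ky'}(\psi_{y'}-\psi_y)$, this already gives $\|\partial_\psi\Psi\|_2\le C\Lambda(\psi)$.

Next, the third derivative of $f_k$ in the directions $\psi,z,z$ is $\sum_yp_{ky}(\psi_y-p_k\cdot\psi)(z_y-p_k\cdot z)^2$. Its modulus is at most
$$\sum_{y,y',y''}p_{ky}p_{ky'}p_{ky''}|\psi_y-\psi_{y'}|(z_y-z_{y''})^2 .$$
Taylor's formula and Hölder's inequality now yield
$$\theta\,\|\partial_\psi\Phi-\psi^{\mathrm T}Hz\|_2\le C\sum_x\rho e^{\bar t_x}R_{xo}|\psi_x|+C\sum_k\sum_{y\ne y''}\bar p_{ky}\bar p_{ky''}R_{yy''}\,m_{ky}.$$

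Group the terms by edge. By (9) and $c_{xo}R_{xo}\le1$, the edge $\{x,o\}$ contributes at most $C\Lambda_x$. An edge $e=\{x,y\}$ between cells contributes at most $Cc_eR_e\min(\Lambda_x,\Lambda_y)$.

In a spanning tree oriented toward $o$, each cell is the tail of exactly one edge. Kirchhoff's formula therefore bounds the sum of the latter contributions by $C\sum_x\Lambda_x$. This proves (8).

*Step 2: continuity in $\theta$.* Integrate $z_e$ by parts in the direction $\phi^e$. By (8),
$$R_e=\theta\,\mathbb Ez_e^2+\mathbb E[z_e\mathcal E_{\phi^e}],\qquad|\mathbb E[z_e\mathcal E_{\phi^e}]|\le C\varepsilon R_e .$$
For small $\varepsilon_0$, we conclude that $M(\theta)\le4$ implies $M(\theta)\le2$. By continuity $M(1)\le2$, so all the estimates of Step 1 hold under $\nu=\nu_1$.

*Step 3: Stein's method.* The equation $G'(w)-wG(w)=\mathbf 1_{w\le u}-\mathcal N(u)$ has a solution with $|G|\le1$ and $|G'|\le1$ [23, Lemma 2.3]. Integrating $G(X)$ by parts in the direction $\phi$ gives
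$$\mathbb E\Big[G'(X)\sum_x\frac{q_x\phi_x}Re^{z_x}\Big]=\mathbb E\Big[G(X)\frac{q\cdot z+\mathcal E_\phi}{\sqrt R}\Big].$$
The weights $q_x\phi_x/R$ are nonnegative and sum to $1$, and $\mathbb E|e^{z_x}-1|\le C\sqrt{R^*}$. By (8), $\mathbb E|\mathcal E_\phi|\le C\varepsilon\sqrt R$. Finally, since $\phi_x\ge q_xR_{xo}$,
$$\mathbb E|\sqrt RX-q\cdot z|\le C\sum_xq_xR_{xo}\le C\sum_{x\in\mathcal X_0}\phi_x\le C\varepsilon\sqrt R .$$
Together these bounds give $|\mathbb E[G'(X)-XG(X)]|\le C\varepsilon$. ∎

### 4.4 Proof of Theorem 1

We may assume $\varepsilon\le\varepsilon_0$. The mixed second derivatives of $\Phi+\Psi$ are nonpositive. Each $\nu$ of Lemma 3 thus satisfies the FKG inequality [22]: increasing functions are nonnegatively correlated.

By (4), the conditional law of $\hat t-\bar t$ is one such $\nu$, with $\mathcal X'=\emptyset$, reweighted by the factors $p_{ko}$ of the tied users whose parent is $o$. These factors are decreasing. So this law is stochastically smaller than $\nu$.

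By (5), the conditional law of $\check t-\bar t$ is another such $\nu$, with $y_x=x$ and $\mathcal X'=\mathcal X_0$, reweighted by increasing factors $e^{z_x}$. So it is stochastically larger than that $\nu$.

The function $X$ is increasing and depends only on the coordinates in $\mathcal X_0$. Averaging over the patterns, and using (3) and Lemma 3,
$$1-\mathcal N(u)-C\varepsilon\le\mathbb P\big(X(\check t-\bar t)>u\big)\le\mathbb P\big(X(\hat t-\bar t)>u\big)\le1-\mathcal N(u)+C\varepsilon .$$
By Lemma 2, $X(\hat t-\bar t)$ has the law of $(\beta-\bar\beta)/(\bar\beta\sqrt R)$. ∎

The same comparison shows that, when $\varepsilon\le\varepsilon_0$,
$$\mathbb Ee^{\pm(\hat t_x-\bar t_x)}\le2\qquad(x\in\mathcal X_0). \tag{10}$$

### 4.5 Proof of Theorem 2

Constants now depend on $r$ and $\kappa$. Write $\nabla\psi_x=\psi_{x+1}-\psi_x$.

*Part 1).* By uniqueness, $e^{\bar t_x}=b\tau$ does not depend on $x$. Put $P_j=\sum_ig^j_i$ and $\sigma=b^{-1}\sum_j(1+P_j\tau)^{-1}$. The fixed point equation is
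$$\rho\tau+\frac1b\sum_j\frac{P_j\tau}{1+P_j\tau}=1,\qquad\text{that is,}\qquad\rho\tau-\sigma=1-\frac Jb .$$
The first form gives $\tau\ge1/(1+\kappa^2)$, so that $\sigma\asymp1/\tau$. The second gives $(\rho\tau+\sigma)^2=(1-J/b)^2+4\rho\tau\sigma\asymp m^2$. Consequently
$$c_{xo}\asymp bm,\qquad\bar p_{ko}\le Cm,\qquad c_{x,x+1}\ge b/C .$$
Moreover $\sum_yc_{xy}\le b$, and $c_{xy}=0$ for cells at distance greater than $2r$. Hence
$$\|\psi\|_H^2\asymp b\sum_x\big[(\nabla\psi_x)^2+m\psi_x^2\big]. \tag{11}$$
Diagonalizing the right side,
$$R^*\asymp\frac1N\sum_{i=0}^{B-1}\frac1{m+\sin^2(\pi i/B)}\asymp\mathcal R(m):=\frac1{b\sqrt m}+\frac1{Nm}.$$
Finally $q_0^2R^*\le R\le R^*$, and $q_0\ge\kappa^{-2}$.

*Part 2).* Let $\psi$ be $\phi$ or some $\phi^e$. Then $H\psi$ is supported within distance $2r$ of some cell $x_0$. For a small constant $\delta>0$, put
$$w_x=\exp\big(\delta\sqrt m\,(\operatorname{dist}(x,x_0)-2r)_+\big).$$
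Since $w=1$ on that support,
$$\|w\psi\|_H^2=\|\psi\|_H^2+\sum_{\{x,y\}\subset\mathcal X}c_{xy}\psi_x\psi_y(w_x-w_y)^2\le\|\psi\|_H^2+C\delta^2bm\sum_xw_x^2\psi_x^2 .$$
By (11), the last term is at most $\frac12\|w\psi\|_H^2$ for small $\delta$. It follows that
$$b\sum_xw_x^2\big[(\nabla\psi_x)^2+m\psi_x^2\big]\le C\|\psi\|_H^2 .$$
As $\sum_xw_x^{-2}\le C/\sqrt m$, the Cauchy–Schwarz inequality gives
$$\sum_x\big(|\nabla\psi_x|+\sqrt m\,|\psi_x|\big)\le C(b\sqrt m)^{-1/2}\|\psi\|_H .$$

Now $\mu_x\le C\sqrt m+C/B+\mathbf 1_{\mathcal X_0}(x)$. The last two terms contribute at most $C\max_x|\psi_x|\le C\sqrt{R^*}\|\psi\|_H$ to $\Lambda(\psi)$. Thus $\varepsilon\le C\sqrt{R^*}\le C\sqrt R$, and Theorem 1 applies.

*Part 3).* Let $\psi$ equal $1$ on $\mathcal X_0$. Then $\ell(t)=\log\sum_xs_{x0}e^{t_x}$ satisfies $\partial_\psi\ell=1$. Write the conditional density (4) as $e^{-V}$. Each user occurs at most once in its product, so $\nabla^2V\preceq2\nabla^2F$.

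Let $G$ be the primitive of $\mathbf 1_{[u,u+h]}$ with values in $[0,h]$. Integration by parts gives $\mathbb EG'(\ell)=\mathbb E[G(\ell)\partial_\psi V]$ and $\mathbb E(\partial_\psi V)^2=\mathbb E\,\partial_\psi^2V$. Averaging over the patterns,
$$\mathbb P(u\le\log\beta\le u+h)^2\le2h^2\,\mathbb E\big[\psi^{\mathrm T}\nabla^2F(\hat t)\psi\big].$$

For a user $k$ of cell $x$, we have $\psi^{\mathrm T}\nabla^2f_k\psi\le\max_{|i|\le r}(\psi_{x+i}-\psi_x)^2+p_{ko}\psi_x^2$. By translation invariance,
$$\mathbb E\big[\psi^{\mathrm T}\nabla^2F(\hat t)\psi\big]\le Cb\sum_x(\nabla\psi_x)^2+\mathcal M(\rho)\sum_x\psi_x^2, \tag{12}$$
where
$$\mathcal M(\rho)=\rho\,\mathbb Ee^{\hat t_0}+\sum_{k\text{ in cell }0}\mathbb E\,p_{ko}(\hat t).$$

By Lemma 2, the first term of $\mathcal M$ is the expected trace of the block of $\rho\mathbf Q$ in cell $0$. Each term of the sum equals $\mathbb E(1+\tilde{\mathbf y}_k^*\mathbf Q\tilde{\mathbf y}_k)^{-1}$, where $\tilde{\mathbf y}_k$ is a copy of $\mathbf y_k$ independent of $\mathbf Y$. So $\mathcal M$ is nondecreasing in $\rho$, and $\mathcal M\le b+J$.

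Choose $\delta_0>0$ such that $\mathcal R(m)\le\delta_0$ implies $\varepsilon\le\varepsilon_0$. In that case (10) and the bound $p_{ko}\le\kappa be^{-t_0}$ give $\mathcal M(\rho)\le Cb(\rho\tau+1/\tau)\le Cbm$.

In general, let $\rho'$ be the least noise level in $[\rho,1]$ at which $\mathcal R\le\delta_0$, with $\rho'=1$ if there is none. Let $m'$ be the corresponding value of $m$. In every case
$$\mathcal M(\rho)\le\mathcal M(\rho')\le Cbm',\qquad\mathcal R(m')\ge\min(\mathcal R(m),\delta_0).$$
The choice $\psi\equiv1$ bounds (12) by $CNm'$. The choice $\psi_x=\big(1-\sqrt{m'}\,(\operatorname{dist}(x,0)-r)_+\big)_+$ bounds it by $Cb\sqrt{m'}$. The smaller of these is at most $C/\mathcal R(m')$, which proves 3). ∎

## 5. Beyond the Threshold

We now test the deterministic approximation on the soft handoff ring, with a fixed number of antennas per cell. Put
$$\vartheta_j=\sum_{i=1}^{j-1}\frac1i-\sum_{i=1}^{b-j}\frac1i,\qquad1\le j\le b.$$

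**Theorem 3.** *In (W), fix $J=b$. Give every user the same fixed gain vector, with $g_0,g_1>0$, $g_0+g_1=1$ and no other nonzero entry. Let $\rho\to0$ with $B/\log^2(1/\rho)\to\infty$. Then $\bar\beta\sim\rho^{-1/2}$, while:*

1) *If $\log(g_1/g_0)\notin\{\vartheta_1,\dots,\vartheta_b\}$, then $\beta$ is bounded in probability.*

2) *Otherwise, $\mathbb P(\beta>\rho^{-u})\to(1-u)^2$ for every $u\in(0,1)$.*

*For $g_0=g_1$, case 1) occurs when $b$ is even and case 2) when $b$ is odd.*

*Proof.* Here $\bar\beta=\tau$ and $\rho\tau(1+\tau)=1$, which gives the first claim. By Lemma 2, $\beta$ has the law of $(g_0e^{\hat t_0}+g_1e^{\hat t_1})/b$. Put $L=\log(1/\rho)$.

Let $t'$ be a vector on an arc $I$ containing $0$, extended by $\hat t$ outside $I$. We use two comparison rules.

**(U)** If each cell of $I$ can be given $b$ agents that have it in $S_a(t')$, with no agent used twice, then $\hat t\le t'$ on $I$. Indeed, for $Z=\{\hat t>t'\}$, inequality (2) gives $(b-\eta)|Z|\ge b|Z|$.

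**(L)** Suppose the agents can select options in $S_a(t')$ so that each cell of $I$ receives at most $b$ of them, and cell $0$ at most $b-1$. Then $\hat t_0\ge t'_0$. Indeed, for $Z=\{t'>\hat t\}$, inequality (2) shows that more than $b|Z|-1$ agents have $S_a(t')\subset Z$. This is impossible if $0\in Z$.

A user $k$ of cell $x$ weakly prefers $x+1$ to $x$ when $\nabla t_x\ge\xi_{kx}-\xi_{k,x+1}$. These $b$ thresholds are independent standard logistic variables, shifted by $-\log(g_1/g_0)$. Order them as $\chi_x^1<\dots<\chi_x^b$. The formula for the means of logistic order statistics gives
$$\mathbb E\chi_x^j=\vartheta_j-\log(g_1/g_0).$$
Add $\chi_x^0=-|\chi_x^1|-1$ and $\chi_x^{b+1}=|\chi_x^b|+1$. When $\nabla t_x\in[\chi_x^j,\chi_x^{j+1}]$, we can send $j$ of these users to $x+1$ and the others to $x$, unless some of them prefer $o$. We call this *splitting at $j$*.

*Case 1).* There is $j\in\{0,\dots,b\}$ with $\mathbb E\chi^j<0<\mathbb E\chi^{j+1}$. Take $t'_0=a$, with $\nabla t'_x=\chi_x^{j+1}$ for $x\ge0$ and $\nabla t'_x=\chi_x^j$ for $x<0$.

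By the law of large numbers, $t'$ grows linearly in both directions, while the Gumbel variables of cell $x$ are $O(\log(2+|x|))$. So, with probability tending to $1$ as $a\to\infty$, uniformly in $\rho$ and $B$, no user along this path prefers $o$.

Let $I=[-n,n]$, where $n$ is a large constant multiple of $L$. With probability tending to $1$, $t'$ exceeds $2L$ at both ends, and each end cell is then chosen by at least $b$ tokens. Splitting at $j$ everywhere gives $b$ users to each interior cell. By (U), $\hat t_0\le a$ and $\hat t_1\le a+\chi_0^{j+1}$. Hence $\beta$ is bounded in probability.

*Case 2).* Now $\mathbb E\chi^j=0$ for some $j\in\{1,\dots,b\}$. Fix $0<\delta<\min(u,1-u)$ and put $n=\min(L^3,B/3)$, so that $n/L^2\to\infty$.

With probability tending to $1$, in all cells $|x|\le n$, the Gumbel variables and the logarithms of the first $b$ Poisson points are $O(\log L)$ in modulus. On this event, for these cells and for large $L$:

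- a user heard by a cell with $t_x\ge\delta L$ does not choose $o$;
- no agent chooses a cell with $t_x\le-\delta L$;
- a cell is chosen by at least $b$ tokens if $t_x\ge(1+\delta)L$, and by none if $t_x\le(1-\delta)L$.

Take $t'_0=uL$ and $\nabla t'_x=\chi_x^j$. This defines two independent centered random walks, one on each side of $0$. By Donsker's theorem they leave the intervals below within $n$ steps with probability tending to $1$, and their exit probabilities converge to the Brownian ones.

Both walks leave $(-\delta L,(1-\delta)L)$ at the bottom with limiting probability $(1-u-\delta)^2$. In that event, let $I$ join the two exit points. Split at $j-1$ on the left of $0$ and at $j$ on the right, letting the users who prefer $o$ take it. Cell $0$ receives at most $b-1$ agents, the other interior cells at most $b$, and the ends none. By (L), $\hat t_0\ge uL$.

At least one walk leaves $(\delta L,(1+\delta)L)$ at the top with limiting probability $1-(1-u+\delta)^2$. Suppose the left one does. Keep it, and replace the increments on the right by $\chi_x^{j+1}$. These have positive mean, so with probability tending to $1$ the new walk reaches $(1+\delta)L$ in $O(L)$ steps without falling below $\delta L$.

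Splitting at $j$ everywhere and applying (U) gives $\max(\hat t_0,\hat t_1)\le uL+O(\log L)$. If instead the right walk exits at the top, use $\chi_x^{j-1}$ on the left and split at $j-1$.

Letting $\delta\to0$ in these two bounds, and using the continuity of $(1-u)^2$, proves 2). Finally, $\vartheta_j=0$ exactly when $2j=b+1$. ∎

## 6. Conclusion

For complex Gaussian channels with antennas grouped in cells, the error in the Gaussian approximation of the SNR is controlled by the electrical network that defines its variance. On homogeneous finite-range rings this approximation is valid exactly when the effective resistance tends to zero. Far beyond that threshold, on the soft handoff ring, the deterministic approximation misses even the order of magnitude of the SNR. The sharp threshold for planar networks and the case of non-Gaussian entries remain open.

## References

[1] A. Kammoun, M. Kharouf, W. Hachem and J. Najim, "A central limit theorem for the SNR at the Wiener filter output for large dimensional signals," arXiv:0801.1736.

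[2] A. Kammoun, M. Kharouf, W. Hachem and J. Najim, "A central limit theorem for the SINR at the LMMSE estimator output for large dimensional signals," arXiv:0810.1808.

[3] D. Tse and O. Zeitouni, "Linear multiuser receivers in random environments," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[4] G.-M. Pan, M.-H. Guo and W. Zhou, "Asymptotic distributions of the signal-to-interference ratios of LMMSE detection in multiuser communications," *Ann. Appl. Probab.*, vol. 17, 2007.

[5] W. Hachem, P. Loubaton and J. Najim, "Deterministic equivalents for certain functionals of large random matrices," *Ann. Appl. Probab.*, vol. 17, 2007.

[6] A. Wyner, "Shannon-theoretic approach to a Gaussian cellular multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[7] O. Somekh, B. Zaidel and S. Shamai, "Sum rate characterization of joint multiple cell-site processing," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

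[8] H. Gao, P. Smith and M. Clark, "Theoretical reliability of MMSE linear diversity combining in Rayleigh-fading additive interference channels," *IEEE Trans. Commun.*, vol. 46, 1998.

[9] D. Basnayaka, P. Smith and P. Martin, "Performance analysis of macrodiversity MIMO systems with MMSE and ZF receivers in flat Rayleigh fading," arXiv:1207.6678.

[10] R. Wang, G. Pan and D. Jiang, "Phase transition of spectral fluctuations in large Gram matrices with a variance profile: a unified framework for sparse CLTs," arXiv:2602.04302.

[11] H.-T. Yau and J. Yin, "Delocalization of one-dimensional random band matrices," arXiv:2501.01718.

[12] L. Erdős and V. Riabov, "The zigzag strategy for random band matrices," arXiv:2506.06441.

[13] P. Ghosal and G. Remy, "Quantum unique ergodicity and the critical crossover for 1-d Gaussian band matrices," arXiv:2611.15085.

[14] Y. Han, "Poisson and Ginibre statistics for non-Hermitian Gaussian block band matrices," arXiv:2612.04018.

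[15] P. Brouwer, C. Mudry, B. Simons and A. Altland, "Delocalization in coupled one-dimensional chains," *Phys. Rev. Lett.*, vol. 81, 1998.

[16] M. Kotowski and B. Virág, "Dyson's spike for random Schroedinger operators and Novikov–Shubin invariants of groups," *Comm. Math. Phys.*, vol. 352, 2017.

[17] D. McFadden, "Conditional logit analysis of qualitative choice behavior," in *Frontiers in Econometrics*, Academic Press, 1974.

[18] L. Shapley and M. Shubik, "The assignment game I: the core," *Int. J. Game Theory*, vol. 1, 1971.

[19] M. Disertori, T. Spencer and M. Zirnbauer, "Quasi-diffusion in a 3D supersymmetric hyperbolic sigma model," *Comm. Math. Phys.*, vol. 300, 2010.

[20] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[21] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, vol. 12, 1974.

[22] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities. I," *J. Multivariate Anal.*, vol. 10, 1980.

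[23] L. Chen, L. Goldstein and Q.-M. Shao, *Normal Approximation by Stein's Method*, Springer, 2011.
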